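\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\Xin}{\mathcal X_{\mathrm{in}}}
\newcommand{\Xout}{\mathcal X_{\mathrm{out}}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\Sigin}{\Sigma_{\mathrm{in}}}
\newcommand{\Sigout}{\Sigma_{\mathrm{out}}}
\newcommand{\Gin}{G_{\mathrm{in}}}
\newcommand{\Gout}{G_{\mathrm{out}}}
\newcommand{\Lspca}{L_{\mathrm{SPCA}}}
\DeclareMathOperator{\SNR}{SNR}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Subspace Recovery with Adversarial Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
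\maketitle

\begin{abstract}
We revisit the main guarantee of Maunu and Lerman for robust subspace recovery with adversarial outliers. It states that spherized geodesic gradient descent (SGGD), started from spherical PCA, recovers a $d$-dimensional subspace when the ratio of inliers to outliers exceeds $\sqrt3\,d\kappa_d$, where $\kappa_d$ is a condition number of the inliers. We give a short, self-contained proof. Taylor's formula for one scalar function shows that a gradient step maps a ball around the underlying subspace into a smaller ball, and one induction then gives both the sublinear and the linear rate. The linear rate needs neither the general position assumption nor the larger ratio required in the original statement. A separate argument lowers the constant $\sqrt3$ to $1$, which is best possible.
\end{abstract}

\section{Introduction}

This paper concerns the noiseless problem of robust subspace recovery (RSR). One is given a multiset $\cX=\Xin\cup\Xout$ of $N=\Nin+\Nout$ nonzero points in $\R^D$. The inliers $\Xin$ span an unknown subspace $L_*$ of dimension $d<D$, the outliers $\Xout$ are chosen by an adversary, and the task is to find $L_*$. Since the outliers may be anywhere, a guarantee can restrict only their number. This is done through the signal-to-noise ratio, $\SNR=\Nin/\Nout$.

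Maunu and Lerman~\cite{ML} showed that a non-convex gradient method succeeds at an SNR of order $d$ when the inliers are well spread. Their deduction is brief, but it rests on the landscape theorem, the two convergence theorems and the initialization lemma of Maunu, Zhang and Lerman~\cite{MZL}. Our aim is to prove the result from scratch, using only linear algebra and one-variable calculus.

Section~\ref{subsec:background} recalls the algorithm and its guarantee. Section~\ref{subsec:contrib} then lists what we prove, and Section~\ref{subsec:notation} fixes the remaining notation.

\subsection{Necessary Background}
\label{subsec:background}

The algorithm begins by dividing each data point by its norm, so we assume throughout that \emph{all points of $\cX$ are unit vectors}. Let $\Sigma=\sum_{x\in\cX}xx^\top$, split it as $\Sigin+\Sigout$, and put
\[
\lambda=\lambda_d(\Sigin)>0,\qquad \kappa_d=\lambda_1(\Sigin)/\lambda ,
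\]
where $\lambda_j$ denotes the $j$th largest eigenvalue. The number $\kappa_d$ is the spherical $d$-condition number. Spherical PCA (SPCA)~\cite{Loc} returns the span $\Lspca$ of $d$ top eigenvectors of $\Sigma$.

For a $d$-dimensional subspace $L$, let $P_L$ and $Q_L$ be the orthogonal projections onto $L$ and $L^\perp$. SGGD is a subgradient method for the energy $F(L)=\sum_{x\in\cX}\|Q_Lx\|$. It moves in the direction
\begin{equation}\label{eq:G}
G=G(L)=\sum_{x\in\cX\setminus L}\frac{Q_Lx}{\|Q_Lx\|}\,(P_Lx)^\top .
\end{equation}
In the notation of~\cite{ML}, this is $-\nabla F(V)V^\top$ for an orthonormal basis $V$ of $L$. Since $G=Q_LGP_L$, it has a singular value decomposition $G=\sum_{j=1}^d\sigma_ju_jv_j^\top$ in which the $v_j$ form an orthonormal basis of $L$ and the $u_j$ with $\sigma_j>0$ are orthonormal in $L^\perp$. We set the other $u_j$ to zero. The Grassmannian geodesic in the direction $G$ is~\cite{EAS}
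\begin{equation}\label{eq:geo}
L[t]=\Sp\big(v_1(t),\dots,v_d(t)\big),\qquad v_j(t)=\cos(\sigma_jt)\,v_j+\sin(\sigma_jt)\,u_j ,
\end{equation}
and the $v_j(t)$ are orthonormal for every $t$. Given $L_1$ and step sizes $t_k$, SGGD is the iteration $L_{k+1}=L_k[t_k]$.

The main result of~\cite{ML}, Proposition~2 there, makes two assertions about this iteration with $L_1=\Lspca$.
\begin{enumerate}
\item[(I)] If $\SNR>\sqrt3\,d\kappa_d$, then the steps $t_k=s/\sqrt k$ give convergence to $L_*$ at rate $O(1/\sqrt k)$.
\item[(II)] If $\SNR>\big(7+8(d-1)/\Nout\big)\sqrt3\,d\kappa_d$ and the inliers are in general position (any $d$ of them are linearly independent), then shrinking steps give linear convergence to $L_*$.
\end{enumerate}
The step sizes are those of~\cite[Theorem~2]{ML}, from which the proposition is derived: $s$ is sufficiently small, and the shrinking steps are piecewise constant.

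\subsection{Contributions of This Work}
\label{subsec:contrib}

\begin{enumerate}
\item We prove (I) and (II) from a single estimate for one step, Lemma~\ref{lem:step}. The proof uses no landscape theorem and no perturbation theory for singular values.
\item The same proof gives both rates, with explicit step sizes, under the one weaker hypothesis $\SNR>\sqrt2\,d\kappa_d$ (Theorem~\ref{thm:main}).
\item As a supplement, we show that $\SNR>d\kappa_d$ is already sufficient (Proposition~\ref{prop:sharp}). No algorithm achieves a smaller constant.
\end{enumerate}

After a review of earlier work in Section~\ref{sec:review}, the entire proof of (I) and (II) is given in Section~\ref{sec:proof}. Section~\ref{sec:sharp} treats the optimal constant, Section~\ref{sec:comparison} compares the guarantees, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
\label{subsec:notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. We abbreviate $P_{L_*}$ and $Q_{L_*}$ to $P_*$ and $Q_*$. The inlier and outlier parts of the sum~\eqref{eq:G} are $\Gin$ and $\Gout$. Each summand has Frobenius norm $\|P_Lx\|\le1$, so
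\[
\|G\|_F\le N,\qquad \|\Gout\|\le\Nout .
\]
Error is measured by the largest principal angle $\theta(L)$ between $L$ and $L_*$. Its cosine is the least singular value of $V^\top V_*$, where $V$ and $V_*$ are orthonormal bases of the two subspaces. By Pythagoras,
\begin{equation}\label{eq:angle}
\sin\theta(L)=\|Q_LP_*\|=\|Q_*P_L\|=\max_{z\perp L_*,\ \|z\|=1}\|P_Lz\| .
\end{equation}
Together with the definition of $\lambda$, this gives
\begin{equation}\label{eq:perm}
\sum_{x\in\Xin}(w^\top x)^2\ \ge\ \lambda\|P_*w\|^2\ \ge\ \lambda\cos^2\theta(L)\,\|w\|^2\qquad\text{for all }w\in L .
\end{equation}

\section{Review of Related Work}
\label{sec:review}

We discuss only the work closest to our proof, and refer to~\cite{LM} for a survey of RSR.

Geodesic gradient descent for RSR was analyzed in~\cite{MZL}. That paper introduced the stability statistic used below, and showed that the energy decreases toward $L_*$ when the statistic is positive. Its convergence analysis follows the least singular value of $V_*^\top V_k$ along the iteration. Its linear rate requires a further condition on the data points lying in subspaces other than $L_*$, which is the origin of the extra hypotheses in~(II). The balance between the pull of the inliers and that of the outliers in Lemma~\ref{lem:step} comes from~\cite{MZL}, where it is used in the top principal direction. What we add is a bound for every test direction that is monotone in the current error in that direction. Spherizing to bound the pull of the outliers by $\Nout$, and the passage from $\lambda$ to $\kappa_d$, are due to~\cite{ML}.

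Linear rates are also known for relatives of SGGD that replace the geodesic by a projection or retraction. Zhu et al.~\cite{Zhu18} treat hyperplanes. Zhu et al.~\cite{Zhu19} and Ding et al.~\cite{Ding} work with a Riemannian regularity condition, and Li et al.~\cite{Li} use sharpness and weak convexity. These general frameworks measure distance in the Frobenius norm, and their hypotheses must be verified separately for the data at hand. Maunu, Yu and Lerman~\cite{MYL} extend the analysis of~\cite{MZL} to stochastic projected steps. They obtain geometric decay of the error, with high probability, from stability conditions alone. Other recent guarantees concern different algorithms, such as iteratively reweighted least squares~\cite{LLMZ} and Tyler's M-estimator~\cite{LZ}. We know of no proof of (I) and (II) themselves other than the one through~\cite{MZL}.

Two of our ingredients are classical, and we prove what we need of each. Comparing subgradient iterates with a prescribed shrinking radius goes back to Shor and Goffin; see~\cite{Goffin,DDMP}. Our bounds for SPCA are variants of the $\sin\theta$ and double angle arguments of Davis and Kahan~\cite{DK}.

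\section{A Direct Analysis of SGGD}
\label{sec:proof}

The difficulty in analyzing SGGD is that neither the energy nor the angle $\theta$ is smooth. In particular, the direction attaining the maximum in~\eqref{eq:angle} can jump during a step. We avoid this by fixing an arbitrary $z\perp L_*$, following the smooth function $\|P_{L[t]}z\|^2$, and maximizing over $z$ only at the end.

Section~\ref{subsec:step} carries this out, and Section~\ref{subsec:rates} deduces the two rates. Section~\ref{subsec:init} bounds the error of SPCA, and Section~\ref{subsec:complete} puts the pieces together.

\subsection{One Step Shrinks a Ball}
\label{subsec:step}

Fix $0<\gamma<\pi/2$, and let $\cA$ be any upper bound for $\|\Gout(L)\|$ on the ball $\theta(L)\le\gamma$. One may always take $\cA=\Nout$. Put
\[
\cS=\lambda\cos\gamma-\cA,\qquad \delta=\cS\cos\gamma .
\]
With the least admissible $\cA$, the number $\cS$ is the stability statistic of~\cite{MZL,ML} for the closed ball. Note that $\delta\le\lambda\le N$.

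\begin{lemma}\label{lem:step}
Suppose that $\cS>0$, that $\sin\theta(L)\le\rho\le\sin\gamma$, and that $0<t\le\delta\rho/(2N^2)$. Then
\[
\sin\theta(L[t])\le\rho-\delta t/2 .
\]
\end{lemma}

\begin{proof}
Let $c=\sqrt{1-\rho^2}\ge\cos\gamma$. Fix a unit vector $z\perp L_*$ and set
\[
w=P_Lz,\qquad f(\tau)=\|P_{L[\tau]}z\|^2=\sum_j\big(z^\top v_j(\tau)\big)^2 ,
\]
so that $f(0)=\|w\|^2\le\rho^2$. By~\eqref{eq:geo} we have $f'(0)=2z^\top Gz$. Since $v_j''(\tau)=-\sigma_j^2v_j(\tau)$, we also have $f''(\tau)\le2\sum_j(z^\top v_j'(\tau))^2\le2\sum_j\sigma_j^2\le2N^2$. Hence
\[
f(t)\le f(0)+2t\,z^\top Gz+t^2N^2 .
\]

An inlier $x$ is orthogonal to $z$, so $z^\top Q_Lx=-w^\top x$. In particular, $w^\top x=0$ for the inliers in $L$, which are the ones omitted from~\eqref{eq:G}. Moreover, $\|Q_Lx\|\le\rho$ by~\eqref{eq:angle}. Thus~\eqref{eq:perm} gives
\[
z^\top\Gin z=-\sum_{x\in\Xin\setminus L}\frac{(w^\top x)^2}{\|Q_Lx\|}
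\le-\frac1\rho\sum_{x\in\Xin}(w^\top x)^2\le-\frac{\lambda c^2}{\rho}\,f(0).
\]
For the outliers, we use $\|Q_Lz\|^2=1-f(0)\ge c^2$ to get
\[
z^\top\Gout z=(Q_Lz)^\top\Gout\,w\le\cA\rho\,\|Q_Lz\|\le\frac{\cA\rho}{c}\big(1-f(0)\big).
\]
The last three displays combine to
\[
f(t)\le\Big[1-2t\Big(\frac{\lambda c^2}{\rho}+\frac{\cA\rho}{c}\Big)\Big]f(0)+\frac{2t\cA\rho}{c}+t^2N^2 .
\]
Since $\cA\le\lambda c$, the square bracket is at least $1-2t\lambda/\rho\ge1-\delta\lambda/N^2\ge0$. We may therefore replace $f(0)$ by $\rho^2$, which yields
\[
f(t)\le\rho^2-2t\rho\,c(\lambda c-\cA)+t^2N^2\le\rho^2-t\rho\delta\le(\rho-\delta t/2)^2 .
\]
Here we used $c(\lambda c-\cA)\ge\delta$ and $tN^2\le\rho\delta$. As $\delta t\le\rho$, maximizing over $z$ in~\eqref{eq:angle} completes the proof.
\end{proof}

\subsection{Sublinear and Linear Rates}
\label{subsec:rates}

It remains to choose radii that shrink no faster than Lemma~\ref{lem:step} allows.

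\begin{theorem}\label{thm:rates}
Suppose that $\cS>0$ and $\theta(L_1)\le\gamma$. Let $s_0=\delta\sin\gamma/(2N^2)$, let $0<s\le s_0$, and put $\beta=\delta s/\sin\gamma$.
\begin{enumerate}
\item[(a)] If $t_k=s/\sqrt k$, then $\sin\theta(L_k)\le\sin\gamma/(\beta\sqrt k)$ for all $k\ge1$.
\item[(b)] If $t_k=sq^{\lfloor k/K\rfloor}$, where $0<q<1$, $s\le qs_0$ and $K\ge2/(q\beta)$, then $\sin\theta(L_k)\le q^{(k-1)/K}\sin\gamma$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that a decreasing sequence $r_k$ with $r_1=1$ satisfies
\begin{equation}\label{eq:radii}
t_k\le s_0r_k\qquad\text{and}\qquad r_k-r_{k+1}\le\frac{\beta t_k}{2s}.
\end{equation}
Then Lemma~\ref{lem:step} with $\rho=r_k\sin\gamma$ shows by induction that $\sin\theta(L_k)\le r_k\sin\gamma$.

For (a), take $r_k=1/\big(1+\beta(\sqrt k-1)\big)$. Since $\beta\le\delta^2/(2N^2)<1$, we have $1/\sqrt k\le r_k\le1/(\beta\sqrt k)$. Also $r_k-r_{k+1}\le\beta(\sqrt{k+1}-\sqrt k)\le\beta/(2\sqrt k)$, so~\eqref{eq:radii} holds.

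For (b), take $r_k=q^{(k-1)/K}$, so that $r_{k+1}\le t_k/s\le r_{k+1}/q$. The upper bound gives $t_k\le s_0r_k$. The lower bound and Bernoulli's inequality give $r_k-r_{k+1}=(q^{-1/K}-1)\,r_{k+1}\le t_k/(sqK)\le\beta t_k/(2s)$.
\end{proof}

\subsection{Initialization by SPCA}
\label{subsec:init}

\begin{lemma}\label{lem:spca}
For any outliers, $\sin\theta(\Lspca)\le\Nout/\lambda$.
\end{lemma}

\begin{proof}
Write $\Sigma V=V\Lambda$, where the columns of $V$ are orthonormal eigenvectors spanning $\Lspca$. Since $\Sigma\succeq\Sigin$, the diagonal entries of $\Lambda$ are at least $\lambda$. Since $Q_*\Sigin=0$, we have $Q_*V=Q_*\Sigout V\Lambda^{-1}$, and this matrix has norm at most $\Nout/\lambda$.
\end{proof}

\subsection{Complete Guarantee with Adversarial Outliers}
\label{subsec:complete}

\begin{theorem}[Recovery by SGGD]\label{thm:main}
Suppose that $\SNR>\sqrt2\,d\kappa_d$. Then $\cS=\lambda/\sqrt2-\Nout$ is positive, and SGGD with $L_1=\Lspca$ satisfies the following for all $k\ge1$.
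\begin{enumerate}
\item[(a)] If $t_k=s/\sqrt k$ with $0<s\le\cS/(4N^2)$, then $\sin\theta(L_k)\le1/(\cS s\sqrt{2k})$.
\item[(b)] If $t_k=sq^{\lfloor k/K\rfloor}$ with $0<q<1$, $0<s\le q\cS/(4N^2)$ and $K\ge2/(q\cS s)$, then $\sin\theta(L_k)\le q^{(k-1)/K}/\sqrt2$.
\end{enumerate}
In particular, \textup{(I)} and \textup{(II)} hold.
\end{theorem}

\begin{proof}
Since $\Sigin$ has rank $d$,
\begin{equation}\label{eq:trace}
\Nin=\Tr\Sigin\le d\,\lambda_1(\Sigin)=d\kappa_d\lambda .
\end{equation}
The hypothesis thus gives $\lambda>\sqrt2\,\Nout$. Hence $\cS>0$, and $\theta(L_1)\le\pi/4$ by Lemma~\ref{lem:spca}. Apply Theorem~\ref{thm:rates} with $\gamma=\pi/4$ and $\cA=\Nout$, for which $s_0=\cS/(4N^2)$ and $\beta=\cS s$.
\end{proof}

\section{Smallest SNR Tolerated by SGGD}
\label{sec:sharp}

This section is not needed for (I) or (II). It removes the factor $\sqrt2$ by exploiting a tradeoff that the adversary faces. Outliers close to $L_*$ cannot move SPCA far, while outliers far from $L_*$ exert little pull on subspaces near $L_*$.

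\begin{proposition}\label{prop:sharp}
Suppose that $\lambda>\Nout\ge1$, where the first inequality holds by~\eqref{eq:trace} if $\SNR>d\kappa_d$. Then $\gamma$ and $\cA$ can be chosen so that $\theta(\Lspca)\le\gamma$ and $\cS\ge(\lambda-\Nout)/2$. Consequently, both rates of Theorem~\ref{thm:rates} hold for SGGD started from SPCA.
\end{proposition}

\begin{proof}
Write $m=\Nout$, let $Y$ be the $D\times m$ matrix of outliers, and define $\phi\in[0,\pi/2]$ by $\sin\phi=\|Q_*Y\|_F/\sqrt m$. In the Frobenius inner product, $\phi$ is the angle between $Y$ and the space $M$ of matrices whose columns lie in $L_*$.

We first bound the pull of the outliers when $\theta(L)\le\phi/2$. If $P_LY\neq0$, then by~\eqref{eq:angle} the angle between $P_LY$ and $M$ is at most $\phi/2$. By the triangle inequality, the angle between $Y$ and $P_LY$ is at least $\phi/2$. The cosine of this last angle is $\|P_LY\|_F/\sqrt m$. Whether or not $P_LY$ vanishes, we get
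\begin{equation}\label{eq:pull}
\|\Gout(L)\|\le\sum_{x\in\Xout}\|P_Lx\|\le\sqrt m\,\|P_LY\|_F\le m\cos(\phi/2).
\end{equation}

Next we show that $\theta=\theta(\Lspca)$ is at most $\phi/2$. We may assume $\theta>0$. The principal vectors for this angle provide unit vectors $y\in L_*$, $z\perp L_*$, $v\in\Lspca$ and $u\perp\Lspca$ with
\[
y=\cos\theta\,v-\sin\theta\,u,\qquad z=\sin\theta\,v+\cos\theta\,u .
\]
Since $\Lspca$ is spanned by top eigenvectors, $u^\top\Sigma v=0$ and $g=v^\top\Sigma v-u^\top\Sigma u\ge0$. Put $a=\|Y^\top y\|$ and $b=\|Y^\top z\|$, so that $b^2\le m\sin^2\phi<\lambda$. Using $\Sigin z=0$, we find
\[
g\cos2\theta=y^\top\Sigma y-z^\top\Sigma z\ge a^2+\lambda-b^2>0,\qquad g\sin2\theta=2y^\top\Sigma z\le2ab .
\]
Hence $2\theta<\pi/2$ and $\tan2\theta\le2ab/(a^2+\lambda-b^2)\le b/\sqrt{\lambda-b^2}$. It follows that $\sin2\theta\le b/\sqrt\lambda\le\sin\phi$, as claimed.

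Finally, let $\gamma_0=\arccos\big((\lambda+m)/(2\lambda)\big)\in(0,\pi/3)$ and $\gamma=\max(\phi/2,\gamma_0)$. If $\gamma=\gamma_0$, then $\cA=m$ gives $\cS=(\lambda-m)/2$. Otherwise~\eqref{eq:pull} allows $\cA=m\cos\gamma$, which gives $\cS=(\lambda-m)\cos\gamma\ge(\lambda-m)/\sqrt2$.
\end{proof}

Since $\gamma_0\le\gamma<\pi/3$, the step sizes can again be chosen in terms of $\lambda$, $N$ and $\Nout$ alone.

The constant $1$ is optimal by~\cite[Example~1]{ML}, which we recall. Take equally many copies of each of $d+1$ orthonormal vectors. The span of any $d$ of them can play the role of $L_*$, with $\kappa_d=1$ and $\SNR=d$, so no algorithm can identify $L_*$.

\section{Comparison of Theoretical Results}
\label{sec:comparison}

Table~\ref{tab:SNR} collects the sufficient conditions for SGGD with SPCA initialization.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}\hline
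 & \textbf{Rate $O(1/\sqrt k)$} & \textbf{Linear rate}\\ \hline\hline
\cite[Proposition~2]{ML} & $\SNR>\sqrt3\,d\kappa_d$ & $\SNR>\big(7+8\frac{d-1}{\Nout}\big)\sqrt3\,d\kappa_d$\\
 & & and inliers in general position\\ \hline
Theorem~\ref{thm:main} & $\SNR>\sqrt2\,d\kappa_d$ & $\SNR>\sqrt2\,d\kappa_d$\\ \hline
Proposition~\ref{prop:sharp} & $\SNR>d\kappa_d$ & $\SNR>d\kappa_d$\\ \hline
\end{tabular}
\caption{Conditions under which SGGD recovers $L_*$ for arbitrary outliers.}
\label{tab:SNR}
\end{table}

Theorem~\ref{thm:rates} also contains the local convergence result~\cite[Theorem~2]{ML}, without its additional condition for the linear rate. That result is stated for an open ball, but any starting point in it lies in a smaller closed ball, on which the stability statistic is at least as large.

Our constants also give an iteration count. Under the hypothesis of~(I), we have $\cS>\lambda/8\ge N/(16d\kappa_d)$. With $q=1/2$ and $s=\cS/(8N^2)$, the error bound in Theorem~\ref{thm:main}(b) halves every $K=\lceil32N^2/\cS^2\rceil$ steps. Accuracy $\varepsilon$ is thus reached in $O(d^2\kappa_d^2\log(1/\varepsilon))$ iterations, independently of $N$ and $D$.

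\section{Conclusion}
\label{sec:conclusion}

We have derived the recovery guarantee for SGGD from one inequality for a single geodesic step. It rests on the identity $z^\top Q_Lx=-(P_Lz)^\top x$ for inliers $x$ and vectors $z\perp L_*$. By this identity, no inlier increases the error in any test direction to first order, and inliers lying in the current subspace cost nothing. This is why general position plays no role.

Two questions are not addressed here. One is the best SNR bound for noisy inliers, for which the identity holds only approximately. The other is how to choose the step sizes without knowing a lower bound on $\cS$.

\begin{thebibliography}{99}

\bibitem{DK} C.~Davis and W.~M. Kahan, \emph{The rotation of eigenvectors by a perturbation. III}, SIAM J. Numer. Anal., 7 (1970), pp.~1--46.

\bibitem{DDMP} D.~Davis, D.~Drusvyatskiy, K.~J. MacPhee, and C.~Paquette, \emph{Subgradient methods for sharp weakly convex functions}, J. Optim. Theory Appl., 179 (2018); arXiv:1803.02461.

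\bibitem{Ding} T.~Ding, Z.~Zhu, R.~Vidal, and D.~P. Robinson, \emph{Dual principal component pursuit for robust subspace learning: Theory and algorithms for a holistic approach}, in Proc. ICML, PMLR 139, 2021, pp.~2739--2748.

\bibitem{EAS} A.~Edelman, T.~A. Arias, and S.~T. Smith, \emph{The geometry of algorithms with orthogonality constraints}, SIAM J. Matrix Anal. Appl., 20 (1998), pp.~303--353.

\bibitem{Goffin} J.-L. Goffin, \emph{On convergence rates of subgradient optimization methods}, Math. Programming, 13 (1977), pp.~329--347.

\bibitem{LLMZ} G.~Lerman, K.~Li, T.~Maunu, and T.~Zhang, \emph{Global convergence of iteratively reweighted least squares for robust subspace recovery}, arXiv:2506.20533, 2025.

\bibitem{LM} G.~Lerman and T.~Maunu, \emph{An overview of robust subspace recovery}, Proc. IEEE, 106 (2018); arXiv:1803.01013.

\bibitem{LZ} G.~Lerman and T.~Zhang, \emph{The sharp phase transition of Tyler's M-estimator for robust subspace recovery}, arXiv:2606.06782, 2026.

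\bibitem{Li} X.~Li, S.~Chen, Z.~Deng, Q.~Qu, Z.~Zhu, and A.~M.-C. So, \emph{Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods}, SIAM J. Optim., 31 (2021); arXiv:1911.05047.

\bibitem{Loc} N.~Locantore, J.~S. Marron, D.~G. Simpson, N.~Tripoli, J.~T. Zhang, and K.~L. Cohen, \emph{Robust principal component analysis for functional data}, Test, 8 (1999), pp.~1--73.

\bibitem{ML} T.~Maunu and G.~Lerman, \emph{Robust subspace recovery with adversarial outliers}, arXiv:1904.03275, 2019.

\bibitem{MYL} T.~Maunu, C.~Yu, and G.~Lerman, \emph{Stochastic and private nonconvex outlier-robust PCA}, arXiv:2203.09276, 2022.

\bibitem{MZL} T.~Maunu, T.~Zhang, and G.~Lerman, \emph{A well-tempered landscape for non-convex robust subspace recovery}, J. Mach. Learn. Res., 20(37) (2019), pp.~1--59.

\bibitem{Zhu19} Z.~Zhu, T.~Ding, M.~C. Tsakiris, D.~P. Robinson, and R.~Vidal, \emph{A linearly convergent method for non-smooth non-convex optimization on the Grassmannian with applications to robust subspace and dictionary learning}, in Advances in Neural Information Processing Systems, 2019.

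\bibitem{Zhu18} Z.~Zhu, Y.~Wang, D.~P. Robinson, D.~Q. Naiman, R.~Vidal, and M.~C. Tsakiris, \emph{Dual principal component pursuit: Improved analysis and efficient algorithms}, in Advances in Neural Information Processing Systems, 2018.

\end{thebibliography}

\end{document}
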